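# Shattering Random Words with Pattern Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** The VC-dimension witness size of a class of languages is the least length at which *some* $n$ words are shattered. This paper asks at what length $n$ *random* words are shattered by pattern languages, over a fixed alphabet of $q\ge2$ letters. For nonerasing patterns, the smallest witnesses are shown to have length $(1+o(1))\,n/\log_2 n$. The main result is that uniformly random words are witnesses at a constant multiple of this length. Consequently, learning nonerasing patterns under the uniform distribution on words of length $m$ takes $\Theta(m\log m)$ examples, as many as under the worst distribution. For erasing patterns, both lengths are determined asymptotically. The smallest witnesses have length $\log_q n+O(1)$, whereas random ones need length $(2+o(1))\log_2 n$ for $q=2$ and $(1+o(1))\log_{q/(q-1)}n$ for $q\ge3$.

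## 1 Introduction

A pattern is a string of constants and variables, and its language is obtained by substituting words for the variables. Angluin [1] introduced the *nonerasing* pattern languages, in which the substituted words are nonempty. Shinohara [12] studied the *erasing* ones, in which they may be empty. We first recall what is known about the sets of words that these classes shatter.

Mitchell, Scheffer, Sharma and Stephan [11] proved that even very restricted classes of pattern languages have unbounded VC-dimension. To measure its growth they defined the witness size $vcdws(n)$, the least $m$ for which some $n$ words of length at most $m$ are shattered. Over two letters they obtained $vcdws(n)\le4+2\log n$ for the class of all erasing pattern languages, and
$$\frac{n-1}{2\log(n+2)}\le vcdws(n)\le n$$
for the class of all nonerasing ones. Later work treats two special forms of patterns. On binary words of length $m$, containment of a substring has VC-dimension $\Theta(\log m)$ (Golovnev, Göös, Reichman and Shinkar [6]). Containment of a subsequence has VC-dimension between $m/3$ and $m+1$ (DiCicco and Reichman [5]).

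The witness size was motivated by the hope that constraints on the distribution make learning easier, as they do in Kearns and Pitt's work on $k$-variable patterns [8]. But a witness obstructs a learner only if the distribution is likely to produce it. The nonerasing witnesses $a^{i-1}ba^{n-i}$ used in [11], for example, are very special words. This leads to our question: *are short witnesses exceptional, or is a random sample already a witness?* For half-spaces, the analogous question is Cover's capacity problem [4].

We show that nonerasing patterns shatter at most $(1+o(1))m\log m$ words of length $m$, and that this bound is attained. This closes the gap in [11], including the leading constant. We then show that, with high probability, they shatter $\Omega(m\log m)$ uniformly random words of length $m$. All labellings are realized, including those chosen after the words have been seen. Repeated variables are essential here: there are only $2^{O(m)}$ patterns of length at most $m$ without them.

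For erasing patterns the two witness sizes have the same order, but they depend on the alphabet in opposite ways. From three letters on, enlarging the alphabet makes the smallest witnesses shorter and the random ones longer.

The proof of the main result builds a pattern block by block, using a potential function as in Spencer's balancing games [13]. The potential concentrates on the words that are in danger of being misclassified, at a scale that shrinks with the remaining time. This follows the idea of Kim and Roche's algorithm for the binary perceptron [9]; see [10] for related discrepancy methods. Patterns present three further difficulties. Membership is not a linear condition, a negative example must resist every substitution, and each block of constant length has to contribute $\Omega(\log m)$ bits.

## 2 Preliminaries

The alphabet $\Sigma$ has a fixed finite size $q\ge2$ and contains the letters $a$ and $b$. Variables are written in upper case. A substitution replaces all occurrences of each variable by one and the same word, which must be nonempty in the nonerasing case. A pattern *generates* the words obtained in this way. We write $[k]=\{1,\dots,k\}$, and $\log$ has base 2.

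**Smallest and Random Witnesses.** A class *shatters* $w_1,\dots,w_n$ if, for each $E\subseteq[n]$, one of its languages contains $w_j$ exactly when $j\in E$. In particular, the words must be distinct. The *random witness size* $rws(n)$ is the least $m$ such that $n$ independent uniform words from $\Sigma^m$ are shattered with probability at least $1/2$. Clearly $rws(n)\ge vcdws(n)$.

**Averages.** For real functions on a finite set, inner products and the norms $\|\cdot\|_k$ refer to the uniform probability measure. On a product set, $E_s$ denotes averaging over coordinate $s$. Put $E_I=\prod_{s\in I}E_s$ and
$$Q=\prod_s(1-E_s)=\sum_I(-1)^{|I|}E_I .$$
A function $G$ is *full* if $E_sG=0$ for all $s$. The operator $Q$ is the orthogonal projection onto the full functions, which form the top level of the Hoeffding decomposition.

Fix an orthonormal basis of the functions on $\Sigma$ that contains the constant 1. The products $\prod_s\xi_s(u_s)$ of nonconstant basis functions form an orthonormal basis of the full functions on a power of $\Sigma$. We call them *basic products*.

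**Probabilistic Tools.** Besides the inequalities of Hoeffding, Bernstein and Berry–Esseen, we use two facts.

- The mean waiting time for a word $u$ in a uniformly random sequence of letters is $\sum q^k$. The sum is over those $k\in[|u|]$ for which the prefix and the suffix of $u$ of length $k$ agree [7].
- In a product of $L$ probability spaces, the points at Hamming distance at least $h$ from a set $\mathcal A$ have probability at most $e^{-h^2/L}/\Pr(\mathcal A)$ [14, Proposition 2.1.1].

## 3 Witness sizes of erasing pattern languages

We begin with the easier case.

**Theorem 1.** *Let $\rho=\sqrt2$ if $q=2$, and let $\rho=q/(q-1)$ if $q\ge3$. For the class of erasing pattern languages,*
$$vcdws(n)=\log_q n+O(1),\qquad rws(n)=(1+o(1))\log_\rho n .$$

**Proof:** Fix $0<\delta\le1/(2q)$. Call $w\in\Sigma^m$ *rich* if

1. every letter occurs in $w$ at least $\delta m$ times, and
2. $w$ has no factorization $v_1\cdots v_k$ with $k\le1/\delta$ in which each $v_i$ lies in $U_i^*$, for a set $U_i$ of at most $q-1$ nonempty words of length at most $1/\delta$.

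At most $q\,2^{H(\delta)m}(q-1)^m$ words violate the first condition, where $H$ is the binary entropy. At most $m^{O(1/\delta)}(q-1)^m$ violate the second, for large $m$, since $U_i^*$ contains at most $(q-1)^l$ words of length $l$.

We claim that a set of rich words is shattered if no two of them differ by a permutation of the letters. We use the patterns of [11, Theorem 6(b)]. Obtain $\sigma_w$ from $w$ by replacing the letters by $q$ variables reserved for $w$. For a nonempty subset $E$, concatenate the $\sigma_w$ with $w\in E$. The resulting pattern generates all words of $E$.

Suppose it generates a rich word $x\in\Sigma^m$. Each variable occurs at least $\delta m$ times, so the substituted words have total length at most $1/\delta$. By the second condition on $x$, there is a $w\in E$ none of whose $q$ variables is erased. Comparing lengths shows that $x$ is a letter-by-letter image of $w$. Since $x$ contains every letter, this map is a permutation. The empty subset is realized by $a^{m+1}$, and the claim follows.

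For $\delta=1/(2q)$, almost all words are rich. Thus $(1-o(1))q^m/q!$ words of length $m$ are shattered. There are only $O(q^m)$ words of length at most $m$, which gives the first formula.

Note that $\rho=\min\{\sqrt q,\ q/(q-1)\}$. Fix $\eta>0$, let $m=\lceil(1+\eta)\log_\rho n\rceil$, and take $\delta$ small enough. With high probability all $n$ random words are rich. The probability that two of them differ by a permutation is at most $n^2q!\,q^{-m}=o(1)$. So they are shattered with high probability.

Now let $1\le m\le(1-\eta)\log_\rho n$. If $q=2$, two of the words coincide with high probability. If $q\ge3$, then with high probability each letter is missing from some word, and some word contains exactly one $a$. A pattern generating these at most $q+1$ words has no constants, and has a variable that occurs exactly once. It therefore generates $\Sigma^*$, so the sample is not shattered. ∎

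## 4 Smallest witnesses for nonerasing pattern languages

Only patterns of length at most $m$ can generate a word of length at most $m$ without erasing. Up to renaming of variables, there are at most $(m+q+1)^m$ such patterns. This count, essentially that of [11, Theorem 7], turns out to give the exact asymptotics.

**Theorem 2.** *The largest number of words of length at most $m$ shattered by nonerasing pattern languages is $(1+o(1))m\log m$. Equivalently, $vcdws(n)=(1+o(1))\,n/\log n$.*

**Proof:** By the count above, it suffices to shatter $(1-o(1))m\log m$ words of length $(1+o(1))m$. Put
$$g=\lceil\log m\rceil,\quad K=\lfloor m/g\rfloor,\quad r=\lfloor\log(m/g^4)\rfloor,\quad L=g^2+r,\quad N=\lceil K/g^2\rceil+2^r .$$
For $(s,i,k)\in[g]\times[K]\times[r]$ let
$$w_{s,i,k}=u_i\;a\;v_{s,k}\;abb\;a\,(ba^L)^{gN+g+N}\,b .$$
Here $u_i\in\{a,b\}^K$ has its only $b$ in position $i$, and $v_{s,k}\in\{a,b\}^{gr}$ has its only $b$ in position $(s-1)r+k$. Since $N=(1+o(1))m/g^3$, these words have the required number and length.

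Let $E$ be a set of triples, and put $R_{s,i}=\{k:(s,i,k)\notin E\}$. For each $s$, partition $[K]$ into at most $N$ groups of size at most $g^2$, such that $R_{s,i}$ is constant on each group. The *chunk* of a group consists of the variables $X_i$ with $i$ in the group, followed by the variables $Z_{s,k}$ with $k$ in the common set $R_{s,i}$. It has length at most $L$. List the chunks for all $s$ as $C_1,\dots,C_p$, where $p\le gN$, and take the pattern
$$X_1\cdots X_K\;a\;Z_{1,1}Z_{1,2}\cdots Z_{g,r}\;abb\;Y_0C_1Y_1\cdots C_pY_p .$$

The factor $bb$ occurs only once in $w_{s,i,k}$. A substitution generating this word must therefore send $X_i$ and $Z_{s,k}$ to $b$, and all other $X$- and $Z$-variables to $a$.

If $(s,i,k)\notin E$, some chunk contains both $X_i$ and $Z_{s,k}$. Its image has two letters $b$ at distance less than $L$, so it does not occur after $bb$. Hence the word is not generated.

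If $(s,i,k)\in E$, the image of each chunk contains at most one $b$, and at most $g+N$ images contain one. Place the images from left to right in unused runs $a^L$. An image without $b$ uses one run, and an image with $b$ uses two consecutive runs. There are enough runs, and at least one letter remains for each $Y$-variable. Hence the word is generated. ∎

## 5 Random witnesses for nonerasing pattern languages

The words in Theorem 2 are as far from random as the earlier witnesses. The next theorem shows that their special form gains only a constant factor.

**Theorem 3.** *There is an $\varepsilon>0$, depending only on $q$, such that nonerasing pattern languages shatter $\lfloor\varepsilon m\log m\rfloor$ independent uniform words of length $m$ with probability tending to 1. Hence $rws(n)=\Theta(n/\log n)$.*

The pattern will store the first few letters of a word in variables, and then require a long sequence of short blocks of these variables to occur in the rest of the word. The number of blocks is chosen so that a random word has just about enough room for them. Each block is selected from polynomially many candidates, and its effect differs from word to word. We use this choice to save room in the positive words and to waste it in the negative ones.

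Throughout this section $0<\varepsilon\le1$, $n=\lfloor\varepsilon m\log m\rfloor$, and $w_1,\dots,w_n$ are the random words. Put
$$K=\lceil m^{1/20}\rceil,\qquad k_0=20000,\qquad d=120k_0,\qquad \ell=2d+3,\qquad \Omega=[K]^d .$$
The positive constants $c$ and $C$ may change from line to line. They, and the constants in $O(\cdot)$, depend on $q$ but not on $\varepsilon$. The length $m$ is large in terms of both.

**The Pattern.** The first $dK$ letters of $w_j$ form its *header*. We denote them in order by $\alpha_j(s,i)$, for $s\in[d]$ and $i\in[K]$. The header letters of all words with a given value of $s$ form *batch* $s$. The last $m'=m-dK-1$ letters of $w_j$ form its *body*. For $\omega\in\Omega$ put
$$\alpha_j(\omega)=\alpha_j(1,\omega_1)\cdots\alpha_j(d,\omega_d),\qquad B(\omega)=a^{d+1}b\,X_{1,\omega_1}\cdots X_{d,\omega_d}\,b .$$
For $u\in\Sigma^d$ write $\hat u=a^{d+1}bub$. This word has length $\ell$, and no nonempty proper prefix of it is also a suffix.

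Let $T=\lfloor m'/(1+q^\ell)\rfloor$. Our patterns have the form
$$X_{1,1}X_{1,2}\cdots X_{d,K}\;Y_0\,B(\omega^1)\,Y_1\cdots B(\omega^T)\,Y_T. \tag{1}$$

An *assignment* $\beta$ gives each $X_{s,i}$ a nonempty word of length at most $d+2$. It is *proper* if all these words are single letters, and *improper* otherwise. Thus $\alpha_j$ is a proper assignment. Let $u_\beta(\omega)$ be the image of $B(\omega)$ under $\beta$, cut to its first $\ell+1$ letters if it is longer.

Each pair $(j,\beta)$ defines a walk on the states $0,\dots,m'+1$, starting at $z_0=0$. On reading $\omega$ in state $z$, it moves to the least $z'\le m'$ such that $u_\beta(\omega)$ occurs within positions $z+1,\dots,z'-1$ of the body of $w_j$. If there is no such $z'$, it moves to the absorbing state $m'+1$, and we say that it *dies*.

The walk places the blocks greedily, each followed by a spare letter. If the walk $(j,\alpha_j)$ survives $\omega^1,\dots,\omega^T$, then (1) generates $w_j$. Conversely, suppose (1) generates $w_j$. Cut the images of the $X$-variables to at most $d+2$ letters. This does not change the first $\ell+1$ letters of any block image, so it gives an assignment whose walk survives. If that assignment is proper, it equals $\alpha_j$.

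**Scores.** Fix $(j,\beta)$. Let $V(z)$ be the expected number of steps until death from state $z$, when the tuples are independent and uniform in $\Omega$. The moves are monotone in $z$ and go strictly forward until death. Hence
$$0\le V(z)-V(z+1)\le1. \tag{2}$$
For a given sequence of tuples, let $\tau$ be the time of death, and define the *score*
$$M_{j,\beta}(t)=\min(t,\tau)+V(z_t)-T-\tfrac12 .$$
It has absolute value at most $m$. Its next increment $\Delta_{j,\beta}(\omega)$ has mean zero over $\omega\in\Omega$. Moreover, $M_{j,\beta}(T)$ is positive if the walk survives and negative otherwise.

Write $M_j=M_{j,\alpha_j}$. The increment of this score has the form $\Delta_j(\alpha_j(\omega))$ for a function $\Delta_j$ on $\Sigma^d$. To realize a labelling $y\in\{1,-1\}^n$, it suffices to achieve
$$y_jM_j(T)>0\quad\text{and}\quad M_{j,\beta}(T)<0\qquad\text{for all $j$ and all improper $\beta$.} \tag{3}$$

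**Typical Words.** Call batch $s$ *regular* if the following holds for any $k\le k_0$ distinct indices $j_1,\dots,j_k$. The fraction of $i\in[K]$ for which $(\alpha_{j_1}(s,i),\dots,\alpha_{j_k}(s,i))$ takes any given value is within $K^{-1/3}$ of $q^{-k}$.

Let $u_0=a^d$, and let $R$ be the concatenation of the words $\hat ub$ over all $u\in\Sigma^d\setminus\{u_0\}$. Put $\zeta=q^{-2d}/4$, and fix a constant $L$ with $(1-q^{-d}/2)^{L-1}\le\zeta$. The *trap* is the word $\hat u_0b\,R^L\,\hat u_0b$. It contains $\hat u_0$ only in the two displayed places.

**Lemma 1.** *There is a constant $c_1>0$ such that, with probability tending to 1:*

*(a) all batches are regular;*

*(b) any $K$ consecutive letters of any body contain every word of length $\ell+1$, and at least $c_1K$ disjoint traps;*

*(c) $\sum_jM_j(0)^8\le Cnm^4$;*

*(d) $M_{j,\beta}(0)\le-cm/K$ for all $j$ and all improper $\beta$.*

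**Proof:** Parts (a) and (b) follow from Hoeffding's inequality and a union bound over polynomially many events. For (b), cut the $K$ letters into disjoint pieces of constant length.

For the other parts, fix an assignment, extend the body to an infinite random sequence, and take random tuples. The step lengths are then independent and identically distributed, with uniformly exponential tails. The time $\tau$ is the first at which their sum exceeds $m'$. The initial score equals $\mathbb E(\tau\mid\text{body})-T-\frac12$.

For a proper assignment, the mean step length is $1+q^\ell$ by the waiting time formula. Bernstein's inequality and $\tau\le m$ give $\mathbb E|\tau-T|^{16}\le Cm^8$. Jensen's inequality yields $\mathbb EM_j(0)^{16}\le Cm^8$. The words are independent, so Chebyshev's inequality gives (c).

For an improper $\beta$, the word $u_\beta(\omega)$ has length $\ell+1$ with probability at least $1/K$. The mean step length is therefore at least $1+q^\ell+1/K$. By Bernstein's inequality,
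$$\Pr(\tau>T-cm/K)\le e^{-cm/K^2}.$$
The conditional probability of this event, given the body, thus exceeds $1/m$ with probability at most $me^{-cm/K^2}$. There are only $ne^{O(K)}$ pairs $(j,\beta)$. Since $\tau\le m$, part (d) follows. ∎

Suppose (a) and (b) hold. Every step has length at most $K+1$, so (2) bounds all increments by $K$. Also, each $u\in\Sigma^d$ has probability $p(u)\in[q^{-d}/2,\,2q^{-d}]$ of being $\alpha_j(\omega)$. In a living walk, the drop of $V$ in one step is nonnegative and has mean 1. Thus
$$|\Delta_{j,\beta}|\le K,\qquad|\Delta_j|\le2q^d. \tag{4}$$

Call a state $z$ *sensitive* if, for some $o$, a trap begins at position $o+1$ and $o<z\le o+\ell+1+|R|$. A walk with a proper assignment that passes a trap must visit one of its sensitive states, because $\hat u_0bR$ contains every word $\hat ub$.

**Lemma 2.** *If all batches are regular, then $\|Q\Delta_j\|_2\ge q^{-d}/2$ in every sensitive state.*

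**Proof:** Let $e$ be the last position of the trap, and put $p=p(u_0)$. From any state $z$ with $o<z\le e-\ell-1$, the block $\hat u_0$ leads to $e$. Any other block leads no further than the end of the next complete copy of $R$, if there is one. We claim that if $k$ complete copies of $R$ lie ahead, then
$$p\,(V(z)-V(e))\ge1-(1-p)^k .$$
For $k=0$ this is (2). The induction step follows from the recursion
$$V(z)-V(e)=1+\sum_{u\ne u_0}p(u)\,\bigl(V(z_u)-V(e)\bigr),$$
where $z_u$ is the state reached by $\hat u$.

In a sensitive state we may take $k=L-1$. The drop $D=1-\Delta_j$ is nonnegative and satisfies $\sum_up(u)D(u)=1$ and $pD(u_0)\ge1-\zeta$. Hence $D(u_0)\ge1$, while $D(u)\le2q^d\zeta=q^{-d}/2$ for $u\neq u_0$. Since
$$\|Q\mathbf 1_{u_0}\|_2=\bigl((q-1)/q^2\bigr)^{d/2}\ge q^{-d},$$
the triangle inequality proves the lemma. ∎

**The Gain from One Block.** The next three lemmas concern only the headers.

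**Lemma 3.** *Let $I\subseteq[d]$ with $|I|\ge d/2$, and suppose the batches in $I$ are regular. For full functions $G_j$ on $\Sigma^I$ and $k\in\{2,k_0\}$,*
$$\Bigl\|\sum_jG_j\circ\alpha_j\Bigr\|_k\le C\Bigl(\sum_j\|G_j\|_\infty^2\Bigr)^{1/2},$$
*where $\alpha_j$ is restricted to the coordinates in $I$.*

**Proof:** Put $v=\sum_j\|G_j\|_\infty^2$ and expand the $k$-th power. The terms in which every index occurs at least twice contribute at most $Cv^{k/2}$.

If an index occurs exactly once, expand the functions into basic products. The average then factors over the batches in $I$, and each factor is $O(K^{-1/3})$ by regularity. These terms contribute at most
$$CK^{-d/6}\Bigl(\sum_j\|G_j\|_\infty\Bigr)^k\le CK^{-d/6}n^{k/2}v^{k/2}\le Cv^{k/2}.\qquad∎$$

For $Z:\Omega\to\mathbb R$, let $\|Z\|_*$ be the least value of $\sum_i|\lambda_i|$ over all representations
$$Z(\omega)=\sum_i\lambda_i\prod_sf_{i,s}(\omega_s)\quad\text{with }|f_{i,s}|\le1 .$$
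Let $\theta>0$ be a constant depending only on $q$. An *instance* consists of a nonempty set $J\subseteq[n]$, a function $Z:\Omega\to\mathbb R$, and functions $F_1,\dots,F_n:\Sigma^d\to[-m^2,m^2]$ such that
$$\|F_j\|_\infty\le1\quad\text{and}\quad\|QF_j\|_2\ge\theta\qquad(j\in J).$$
For an instance we write $N=|J|$ and
$$H=\sum_{j=1}^nF_j\circ\alpha_j+Z,\qquad D=\max H-\bar H,$$
where $\bar H$ is the mean of $H$ over $\Omega$. Note that $\|H-\bar H\|_1\le2D$.

In the next two proofs put
$$G_j=QF_j,\qquad S=\sum_{j\in J}G_j\circ\alpha_j,\qquad\sigma^2=\sum_{j\in J}\|G_j\|_2^2\in[\theta^2N,N].$$
The difference $F_j-G_j$ is a sum of functions that each ignore a coordinate. Hence $Q(F_j\circ\alpha_j)=Q(G_j\circ\alpha_j)$.

**Lemma 4.** *If all batches are regular, every instance satisfies*
$$N\le C\bigl(D\sqrt N K^{1/100}+\|Z\|_*\bigr).$$

**Proof:** We estimate $\langle H,QS\rangle$ from both sides.

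For basic products $\xi,\xi'$, the inner product $\langle Q(\xi\circ\alpha_j),Q(\xi'\circ\alpha_{j'})\rangle$ is a product of $d$ empirical covariances. By regularity it is $O(K^{-d/3})$ if $j\ne j'$, and $\langle\xi,\xi'\rangle+O(K^{-1/3})$ if $j=j'$. Therefore
$$\langle H-Z,QS\rangle=\sigma^2+o(N).$$

Next let $f=\prod_sf_s(\omega_s)$ with $|f_s|\le1$. Then $Qf$ is again a product of bounded factors. Split it as $f'f''$ along the two halves of $[d]$, and split a basic product $\xi=\xi'\xi''$ likewise. By duality, Lemma 3 with $k=2$ gives $\sum_j\langle f',\xi'\circ\alpha_j\rangle^2\le C$, and similarly for the second half. The Cauchy–Schwarz inequality yields $\sum_j|\langle Qf,\xi\circ\alpha_j\rangle|\le C$. It follows that $|\langle Z,QS\rangle|\le C\|Z\|_*$, so
$$\langle H,QS\rangle\ge\theta^2N/2-C\|Z\|_* .$$

On the other hand, $\langle H,QS\rangle=\langle H-\bar H,QS\rangle$. The points where $|QS|\le\sqrt NK^{1/100}$ contribute at most $2D\sqrt NK^{1/100}$. Lemma 3 gives $\|QS\|_{k_0}\le C\sqrt N$, so the remaining points contribute at most
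$$2(nm^2+\|Z\|_*)\cdot C\sqrt NK^{-(k_0-1)/100}=o(1+\|Z\|_*).$$
Comparing the two estimates proves the lemma. ∎

For large $J$ we need an additional factor $\sqrt{\log m}$. This is what one expects from the maximum of polynomially many Gaussian variables. The point of the next lemma is its very small failure probability, which will allow the instance to be chosen adaptively.

**Lemma 5.** *Fix an instance with $N\ge mK^{-1/6}$, and draw the headers at random. The probability that all batches are regular and $D<c\sqrt{N\log m}$ is at most $\exp(-mK^{1/6}/2)$.*

**Proof:** Put $\lambda=\frac1{10}\sqrt{\ln K}$, $\varphi(x)=\min\{1,\max\{0,x/\sigma-\lambda\}\}$ and $W=\varphi\circ S$. For a standard normal variable $g$, put $p=\mathbb E\varphi(\sigma g)$. Then $p\ge\Pr(g\ge\lambda+1)\ge K^{-1/100}$.

Fix $s\in[d]$. Call the $NK$ letters $\alpha_j(s,i)$ with $j\in J$ *free*. Condition on all other header letters, and assume that the batches other than $s$ are regular. We first show that, for any fixed $U\subseteq\Omega$,
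$$\bigl|\langle\mathbf 1_U,W\rangle-p\,|U|/|\Omega|\bigr|\le CK^{-1/6} \tag{5}$$
except with probability $4\exp(-NK^{1/3})$.

For each $\omega$, the value $S(\omega)$ is a sum of independent bounded variables of mean zero. Its variance is $\sigma_\omega^2=\sum_{j\in J}E_s(G_j^2)(\alpha_j(\omega))$. Regularity for pairs of words shows that the mean of $(\sigma_\omega^2-\sigma^2)^2$ over $\Omega$ is $O(N+N^2K^{-1/3})$. So the mean of $|\sigma_\omega-\sigma|/\sigma$ is $O(K^{-1/6})$. Apply the Berry–Esseen inequality where $\sigma_\omega\ge\sigma/2$; the other tuples form a fraction $O(K^{-1/6})$. Since $\varphi$ is monotone, bounded and $1/\sigma$-Lipschitz, we obtain
$$\mathbb E\langle\mathbf 1_U,W\rangle=p\,|U|/|\Omega|+O(K^{-1/6}).$$

Now change $h$ free letters, of which $h_i$ have index $i$. On the slice $\omega_s=i$, the change in $S$ is a sum of $h_i$ bounded full functions of the other coordinates, belonging to distinct words. Its mean square on that slice is at most $Ch_i$ by Lemma 3. Thus $S$ changes by at most $C\sqrt{h/K}$ in $\|\cdot\|_2$, and $\langle\mathbf 1_U,W\rangle$ changes by at most $C\sqrt{h/(NK)}$.

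Apply the Hamming concentration inequality with $h=NK^{2/3}$. It shows that $\langle\mathbf 1_U,W\rangle$ is within $CK^{-1/6}$ of its median, except with probability $4\exp(-NK^{1/3})$. As this quantity lies in $[0,1]$, its median and mean differ by $O(K^{-1/6})$. This proves (5).

We use (5) to find a tuple at which $S$ is large and the rest of $H$ does not cancel it. Write $H-\bar H-S=\sum_{I\subseteq[d]}R_I$, where
$$R_\emptyset=Q(H-S),\qquad R_I=(-1)^{|I|+1}\bigl(E_I(H-S)-\bar H\bigr)\quad(I\ne\emptyset).$$
With $\Lambda=2D+\|S\|_1$ we have $\|R_I\|_1\le2^d\Lambda$. Each set $U_I=\{\omega:|R_I(\omega)|>4^{d+1}\Lambda\}$ therefore has density at most $2^{-d-2}$.

These sets are random, but they have few possible values. Choose $s\in I$, or any $s$ if $I$ is empty, and condition as above. The function
$$R_\emptyset=Q\Bigl(Z+\sum_{j\notin J}F_j\circ\alpha_j\Bigr)$$
does not depend on the free letters. For $I\neq\emptyset$, the function $E_I(H-S)$ depends on them only through the letter counts of the $N$ rows $\alpha_j(s,\cdot)$. In either case, the complement of $U_I$ is the preimage of an interval under the function. So $U_I$ belongs to a fixed family of at most $(K+1)^{qN}(|\Omega|+1)^2$ sets.

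A union bound now shows the following. Outside an event of probability $\exp(-NK^{1/3}/2)\le\exp(-mK^{1/6}/2)$, regularity of all batches implies (5) for $\Omega$ and for every $U_I$. In that case
$$\sum_I\langle\mathbf 1_{U_I},W\rangle\le p/4+CK^{-1/6}<\langle1,W\rangle .$$
Hence some $\omega$ outside all the $U_I$ has $W(\omega)>0$, that is, $S(\omega)>\lambda\sigma$. Lemma 3 gives $\|S\|_1\le C\sqrt N$, so
$$D\ge H(\omega)-\bar H\ge\lambda\sigma-C(D+\sqrt N).$$
Rearranging gives $D\ge c\sqrt{N\log m}$. ∎

**Choosing the Blocks.** We can now construct the pattern.

**Proof of Theorem 3:** Assume the conclusions of Lemma 1, and let $y\in\{1,-1\}^n$ be any labelling.

*The potential.* Let $\psi(x)=(\ln(1+e^x))^8$. Differentiation shows that
$$0<\psi'\le8\psi,\qquad0\le\psi''\le8\psi',\qquad x\psi'(x)\le8\psi(x),$$
and that $\psi(x)\le\psi'(x)$ for $x\le2$. For $x\ge1/2$, the values $\psi(x)$ and $\psi'(x)$ are within constant factors of $x^8$ and $x^7$.

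Put $\gamma=4000$, and let $A$ be a large constant. For $0\le t\le T$ define
$$r_t=T-t+mK^{-1/100},\qquad x_j(t)=A-\frac{y_jM_j(t)}{\sqrt{r_t}},$$
$$\Psi_t=\sum_j\sum_{\beta\text{ improper}}\exp\bigl(K^{-5}M_{j,\beta}(t)+K^{-7}(T-t)\bigr),\qquad P_t=\sum_j\psi(x_j(t))+\Psi_t .$$
Lemma 1(d) gives $\Psi_0=o(1)$, and Lemma 1(c) then gives $P_0\le Cn$. We shall achieve $P_T=o(1)$. This forces $x_j(T)<0$ for all $j$ and $\Psi_T<1$, and hence implies (3).

*One step.* We have $x_j(t+1)=x_j(t)+h_1+h_2$, where
$$h_1=-\frac{y_j\Delta_j}{\sqrt{r_{t+1}}},\qquad h_2=(x_j(t)-A)\Bigl(\sqrt{r_t/r_{t+1}}-1\Bigr).$$
The last factor lies between $1/(2r_t)$ and $1/r_t$. Both $h_1$ and $h_2$ are $o(1/K)$, by (4) and $|M_j|\le m$. Taylor's formula gives
$$\psi(x_j(t+1))\le\psi(x_j(t))+\psi'(x_j(t))\bigl(h_1+C/r_t+h_2+|h_2|/2\bigr),$$
with $C$ independent of $A$. If $x_j(t)\le2$, then $h_2+|h_2|/2\le(2-A)/(4r_t)$. Fix $A$ so large that in this case the last bracket is at most $h_1-\gamma/r_t$. The stated properties of $\psi$ then give, in all cases,
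$$\psi(x_j(t+1))\le\Bigl(1-\frac\gamma{r_t}\Bigr)\psi(x_j(t))-F_j(\alpha_j(\omega))+\frac C{r_t}\psi(x_j(t))\,\mathbf 1_{x_j(t)>2},$$
where $\omega$ is the next tuple and
$$F_j=y_j\,\psi'(x_j(t))\,\Delta_j/\sqrt{r_{t+1}}.$$

For the improper walks, (4) gives $\exp(K^{-5}\Delta_{j,\beta})\le1+K^{-5}\Delta_{j,\beta}+K^{-8}$. Denote the summands of $\Psi_t$ by $\Psi_{j,\beta}$, and put
$$Z=-K^{-5}e^{-K^{-7}}\sum_{j,\beta}\Psi_{j,\beta}\,\Delta_{j,\beta}.$$
Each $\Delta_{j,\beta}(\omega)$ depends only on the $d$ words $\beta(X_{s,\omega_s})$, which have boundedly many possible values. Thus $\|\Delta_{j,\beta}\|_*\le CK$ and $\|Z\|_*\le CK^{-4}\Psi_t$. Consequently
$$\Psi_{t+1}\le e^{-K^{-7}}(1+K^{-8})\Psi_t-Z(\omega)\le\Bigl(1-\frac\gamma{r_t}\Bigr)\Psi_t-Z(\omega)-K^{-4}\|Z\|_* .$$

The function $H=\sum_jF_j\circ\alpha_j+Z$ has mean zero. **Choose $\omega^{t+1}$ to maximize $H$.** With $\Gamma_t=\max H+K^{-4}\|Z\|_*\ge0$, we obtain
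$$P_{t+1}\le\Bigl(1-\frac\gamma{r_t}\Bigr)P_t+\frac C{r_t}\sum_{j:\,x_j(t)>2}\psi(x_j(t))-\Gamma_t. \tag{6}$$

*Windows of $K$ steps.* Let $t_0\le T-m^{3/4}$ be a multiple of $K$. We show that the bound
$$P_t\le P_0(r_t/r_0)^\gamma \tag{7}$$
passes from $t=t_0$ to $t=t_0+K$. Write $r=r_{t_0}$, and let $\Phi$ be the sum of $\psi(x_j(t_0))$ over those $j$ with $x_j(t_0)\ge1$. Each $x_j$ changes by $o(1)$ during the window. Iterating (6), and using $1-\gamma/r_t\le(r_{t+1}/r_t)^\gamma$, we see that it suffices to prove
$$\sum_{t_0\le t<t_0+K}\Gamma_t\ge C_1K\Phi/r \tag{8}$$
for a certain constant $C_1$ independent of $\varepsilon$.

This is trivial if $\Phi=0$. Otherwise there is an $x\in\{1,2,4,\dots\}$ such that $J=\{j:x\le x_j(t_0)<2x\}$ contributes at least $\Phi/(2x)$ to $\Phi$. Put $N=|J|$. By (7) at $t_0$ and $r_0\ge cm$,
$$\Phi\le CNx^9,\qquad Nx^8\le P_{t_0}\le C\varepsilon\,r\log m. \tag{9}$$

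For $j\in J$ we have $|M_j(t)|\le(A+3x)\sqrt r\le m^{0.7}$ throughout the window. A dead walk would have score at most $K-m^{3/4}$, so these walks stay alive. Each advances at least $K$ positions, and so visits at least $c_1K$ sensitive states by Lemma 1(b). Let $J_t$ consist of those $j\in J$ whose walk is in a sensitive state at time $t$. By averaging, $|J_t|\ge c_1N/2$ for at least $c_1K/2$ times $t$ in the window.

At such a time, multiply all $F_j$ and $Z$ by $c_2\sqrt r/x^7$, where $c_2$ is a small constant. Together with $J_t$, the resulting functions form an instance. For $j\in J_t$, the required bounds follow from (4) and Lemma 2, with a constant $\theta$ depending only on $q$. For all other $j$, the scaled function is bounded by $CP_{t_0}\le m^2$.

*The union bound.* This instance depends on the headers, so we must justify the use of Lemma 5. Given the bodies, it is determined by the following data:

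- $t$, $x$, the labelling $y$, the set $J_t$, and the tuples $\omega^1,\dots,\omega^t$;
- for each $j$, the state of the walk $(j,\alpha_j)$, its value of $\min(t,\tau)$, and the letter counts of the $d$ rows $\alpha_j(s,\cdot)$.

Indeed, $Z$ involves *all* improper assignments, so it depends only on the bodies and the tuples. For a proper assignment, $V$ depends only on the body and the letter counts.

These data have $\exp(O(m\log^2m))$ possible values, and the headers are independent of the bodies. Apply Lemma 5 to every value that describes an instance with $|J_t|\ge mK^{-1/6}$. The total failure probability is $o(1)$. We may therefore assume its conclusion for all these instances, simultaneously for all labellings.

*Completion of the window.* If $|J_t|\ge mK^{-1/6}$, then Lemma 5 and (9) give
$$\Gamma_t\ge c\,\frac{x^7}{\sqrt r}\sqrt{N\log m}\ge\frac c{\sqrt\varepsilon}\cdot\frac{Nx^9}r. \tag{10}$$
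Otherwise $N\le CmK^{-1/6}$, and Lemma 4 gives
$$\Gamma_t\ge c\,\frac{x^7}{\sqrt r}\min\bigl\{\sqrt NK^{-1/100},\ NK^{-4}\bigr\}.$$
In this case (9) and $mK^{-1/100}\le r\le2m$ imply
$$Nx^4=\sqrt{N\cdot Nx^8}\le CmK^{-1/12}\sqrt{\log m}=o(rK^{-1/50}),$$
$$x^2\le C(m\log m)^{1/4}=o(\sqrt r\,K^{-4}).$$
So both terms of the minimum exceed $Nx^2/\sqrt r$ by a factor tending to infinity, and the final bound in (10) again holds.

Sum over the at least $c_1K/2$ times and use (9). This gives $\sum\Gamma_t\ge c\,\varepsilon^{-1/2}K\Phi/r$. For a sufficiently small constant $\varepsilon$, inequality (8) follows.

*The last steps.* By induction, (7) holds at the first multiple $t_1$ of $K$ that exceeds $T-m^{3/4}$. There $r_{t_1}\le2mK^{-1/100}$, so $P_{t_1}\le CnK^{-40}=o(1)$. By (6), the remaining steps multiply the potential by at most
$$\exp\bigl(Cm^{-1/4}K^{1/100}\bigr)=1+o(1).$$
Hence $P_T=o(1)$, and the pattern (1) realizes $y$.

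The exceptional events did not depend on $y$, so the words are shattered with probability tending to 1. This gives $rws(n)=O(n/\log n)$. The matching lower bound follows from Theorem 2. ∎

## 6 Learning nonerasing patterns under the uniform distribution

Theorem 3 shows that the uniform distribution is, up to a constant factor, a hardest distribution on $\Sigma^m$.

**Theorem 4.** *For every sufficiently small constant $\eta>0$, learning nonerasing pattern languages to error $\eta$, with success probability at least $1/2$, under the uniform distribution on $\Sigma^m$ has sample complexity $\Theta(m\log m)$. The lower bound allows arbitrary hypotheses, and also holds for the total number of examples and membership queries.*

**Proof:** For large $m$, the languages have at most $2^{2m\log m}$ distinct restrictions to $\Sigma^m$. The upper bound therefore follows, for every distribution, from Occam's razor [3].

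For the lower bound, measure the distance between two restrictions by the fraction of words on which they differ. Let $\mathcal P$ be a maximal family of restrictions at pairwise distance greater than $2\eta$. Give each restriction a representative in $\mathcal P$ at distance at most $2\eta$.

Draw $n=\lfloor\varepsilon m\log m\rfloor$ random words, with $\varepsilon$ as in Theorem 3. The probability that some restriction differs from its representative on at least $n/10$ of them is at most
$$2^{2m\log m}\,2^n\,(2\eta)^{n/10}.$$
This tends to zero if $\eta$ is small enough. By Theorem 3, some sample is both shattered and free of such a discrepancy. Counting its labellings gives $2^n\le|\mathcal P|\sum_{i\le n/10}\binom ni$, and so $|\mathcal P|\ge2^{n/2}$.

We finish with the packing argument of Benedek and Itai [2]. Suppose a learner sees at most $s$ labels. By averaging, its random choices and its unlabelled examples can be fixed so that it succeeds on at least half of $\mathcal P$. It then has at most $2^s$ possible outputs, and each is within distance $\eta$ of at most one member of $\mathcal P$. Thus $s\ge n/2-1$. ∎

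## 7 Conclusion

Short witnesses for pattern languages are typical. In the nonerasing case, the smallest witnesses have length $(1+o(1))\,n/\log n$, and almost every sample is a witness at a constant multiple of that length. In the erasing case, both lengths are logarithmic and both leading constants are determined.

The constant $\varepsilon$ produced by the proof of Theorem 3 is extremely small, and we have not determined the leading constant of $rws(n)$ for nonerasing patterns. In particular, it remains open whether $rws(n)/vcdws(n)$ tends to 1 for this class. For erasing patterns, Theorem 1 shows that it does not.
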